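\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{remark}{\bfseries Remark}
\newtheorem{prop}{\bfseries Proposition}

\begin{document}

\title{\LARGE \bf
A Short Proof of Quantized Average Consensus via Mass Splitting \\
on Static Strongly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the event-triggered mass splitting algorithm of Rikos and Hadjicostis, in which agents average integer values by cutting them into nearly equal pieces and forwarding the pieces at random.
Its convergence theorem states that, on a static strongly connected digraph, with probability one there is a time after which every agent's state is the floor or the ceiling of the initial average.
We give a short, self-contained proof for any fixed transmission probabilities that are positive on all edges and self-edges.
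A maximum principle for the vector of piece counts shows that each agent holds the entire mass at some time, and from that time on its state is correct.
The proof uses no probability estimates, no Lyapunov function, and no separate argument for spreading the result through the network.
\end{abstract}

\begin{keywords}
Quantized average consensus, mass splitting, digraphs, Markov chains, maximum principle.
\end{keywords}

\section{INTRODUCTION}\label{intro}

Agents in a sensor network or a computing cluster often need the average of values that they hold separately.
When memories and messages are restricted to integers, a natural goal is \textit{quantized average consensus}: every agent should end up with the average rounded up or down.

Randomized gossip achieves this goal on connected undirected graphs \cite{KBS}, and on strongly connected digraphs with the help of surplus variables \cite{CI}.
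Related schemes quantize the messages but keep real-valued states \cite{CFFZ}.
Rikos and Hadjicostis proposed event-triggered protocols for digraphs in which the agents pass integer masses to one another.
Masses that meet are either merged permanently \cite{RHsum}, or merged and split again \cite{RH}.
The splitting protocol was later modified to remove oscillations \cite{RHJ}, and variants of it serve as subroutines in scheduling \cite{CPU} and distributed optimization \cite{Wu}.

This paper gives a simpler proof of the main result of \cite{RH} (Proposition~2 there), which says that mass splitting reaches quantized average consensus with probability one on every static strongly connected digraph.
The original proof estimates the probability that independent random walks all meet, and then argues that the walks go on to visit every node.
We keep its idea of waiting until the whole mass is at one node, and make two changes.
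First, we follow only the \textit{number} of pieces at each node.
These counts form a finite Markov chain, so the classical maximum principle \cite{DS,LP} can replace all the estimates.
Second, we let \textit{each} node in turn be the meeting place.
This costs nothing and removes the final stage of the original argument.
No outside result is used beyond the Markov property.

\section{PRELIMINARIES}\label{notation}

We write $\mathbb{Z}_+$ for the nonnegative integers.
The network is a static digraph $\mathcal{G}_d=(\mathcal{V},\mathcal{E})$ with nodes $\mathcal{V}=\{v_1,\dots,v_n\}$, $n\geq 2$.
It is \textit{strongly connected}, meaning that a directed path leads from any node to any other.
The out-neighbors of $v_j$ form the set $\mathcal{N}_j^+$.

Node $v_j$ has fixed transmission probabilities $b_{lj}$, which sum to one over $l$ and satisfy
\begin{equation}\label{positive}
b_{lj}>0 \quad\Longleftrightarrow\quad v_l\in\mathcal{N}_j^+\cup\{v_j\}.
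\end{equation}
In particular, a node may send to itself over a virtual self-edge.
The theorem in \cite{RH} is stated for the special case in which these positive probabilities equal $1/(1+|\mathcal{N}_j^+|)$.

\section{PROBLEM FORMULATION}\label{probForm}

Node $v_j$ starts with a value $y_j[0]\in\mathbb{Z}$, and the average to be computed is
$$
q=\frac{1}{n}\sum_{j=1}^n y_j[0].
$$
At time $k\in\mathbb{Z}_+$ the node holds mass variables $y_j[k]\in\mathbb{Z}$ and $z_j[k]\in\mathbb{Z}_+$, and a state $q_j^s[k]\in\mathbb{Z}$, which is its estimate of $q$.
The goal is the existence of a time $k_0\in\mathbb{Z}_+$ such that
\begin{equation}\label{goal}
q_j^s[k]\in\{\lfloor q\rfloor,\lceil q\rceil\}
\quad\text{for all } k\geq k_0 \text{ and } v_j\in\mathcal{V}.
\end{equation}
As in \cite{RH}, a state may keep switching between these two values (see \cite[Remark~2]{RHJ}).

\section{QUANTIZED AVERAGING ALGORITHM WITH MASS SPLITTING}\label{algorithm}

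We recall Algorithm~1 of \cite{RH}.

\noindent
\textbf{Initialization:} All nodes set $z_j[0]=1$.

\noindent
At each time $k=0,1,2,\dots$, every node $v_j$ takes three steps.

\noindent
\textbf{Step 1. Event Trigger Condition:}
If $z_j[k]>0$, we call $y_j[k]/z_j[k]$ the \textit{ratio} of $v_j$.
The node updates its state to
$$
q_j^s[k]=\bigl\lfloor y_j[k]/z_j[k]\bigr\rfloor ,
$$
and writes $y_j[k]$ as a sum of $z_j[k]$ integers, called \textit{pieces}, each equal to the floor or the ceiling of its ratio.
If $z_j[k]=0$, the node has no ratio and no pieces, and it keeps its previous state.

\noindent
\textbf{Step 2. Transmitting:}
Each piece of $v_j$ goes to $v_l$ with probability $b_{lj}$, independently of all other pieces and of the past.

\noindent
\textbf{Step 3. Receiving:}
The node sets $z_j[k+1]$ to the number of pieces it receives, including those from itself, and $y_j[k+1]$ to their sum (zero if there are none).

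Splitting and forwarding preserve the totals, so for all $k$
\begin{equation}\label{conserve}
\sum_{j=1}^n z_j[k]=n,\qquad \sum_{j=1}^n y_j[k]=nq .
\end{equation}

\begin{remark}
In \cite{RH} each piece travels with a $z$-value of $1$, and adding these values is the counting in Step~3.
A node there also stores copies $y_j^s$, $z_j^s$ of its mass variables at each update, which serve only to define $q_j^s$.
\end{remark}

\section{CONVERGENCE OF MASS SPLITTING ALGORITHM}\label{convergence}

We first show that each node collects the entire mass at some time, and then deduce the theorem.

\begin{prop}\label{collect}
Let $\mathcal{G}_d$ be static and strongly connected, let (\ref{positive}) hold, and let the nodes run the algorithm of Section~\ref{algorithm}.
For each node $v_j$, with probability one there is a time $k_j$ at which $z_j[k_j]=n$.
\end{prop}

\begin{proof}
Node $v_i$ sends $z_i[k]$ pieces, whose destinations are chosen independently of their values and of the past.
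Hence $z[k]=(z_1[k],\dots,z_n[k])$ is a time-homogeneous Markov chain on the finite set $\{x\in\mathbb{Z}_+^n : \sum_i x_i=n\}$.
Denote its transition probabilities by $P(x,x')$.

Let $h(x)$ be the probability that the chain started at $x$ has $z_j[k]<n$ for all $k\geq 0$, and choose $x$ to maximize $h$.
If $x_j<n$, conditioning on the first step gives
$$
h(x)=\sum_{x'}P(x,x')\,h(x'),
$$
so every $x'$ with $P(x,x')>0$ is a maximizer too.
By (\ref{positive}), this includes every $x'$ obtained by moving one piece along an edge while all the others stay where they are.
By strong connectivity, finitely many such moves bring the pieces, one after another, to $v_j$.
Thus the vector with all $n$ pieces at $v_j$ is a maximizer.
There $h=0$, so $h$ vanishes everywhere, and in particular at $z[0]$.
\end{proof}

\begin{prop}\label{main}
Let $\mathcal{G}_d$ be static and strongly connected, let (\ref{positive}) hold, and let the nodes run the algorithm of Section~\ref{algorithm} from arbitrary integer values $y_j[0]$.
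With probability one there is a time $k_0$ for which (\ref{goal}) holds.
\end{prop}

\begin{proof}
Let $I$ be the interval $[\lfloor q\rfloor,\lceil q\rceil]$.
If all ratios at time $k$ lie in $I$, then so do all pieces, because $I$ has integer endpoints.
The ratios at time $k+1$ are averages of these pieces, so they also lie in $I$.

Fix $v_j$ and take $k_j$ from Proposition~\ref{collect}.
By (\ref{conserve}), the only ratio at time $k_j$ is $q\in I$, so all ratios from then on lie in $I$.
Node $v_j$ updates its state at time $k_j$.
Hence, for every $k\geq k_j$, the state $q_j^s[k]$ is the floor of one of these ratios, and so equals $\lfloor q\rfloor$ or $\lceil q\rceil$.
With probability one all $n$ times $k_j$ exist, and we take $k_0=\max_j k_j$.
\end{proof}

\section{COMPARISON WITH EARLIER PROOFS}\label{comparison}

The closest argument is the one in \cite{RH}.
Its probabilistic part has four stages:
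(a) a lower bound, stated there without proof, on the probability that a token is at a given node after $n-1$ steps;
(b) a representation of the pieces by $n$ independently walking tokens, which gives a bound on the probability that they all meet;
(c) a geometric estimate over successive time windows, followed by a limit; and
(d) a further random walk argument that every node is visited after the meeting.
Stage (d) is needed there because a node without mass keeps an outdated state.
In Example~1 of \cite{RH}, for instance, all pieces equal $4$ or $5$ at time $2$, while $v_1$ still has state $7$.

Proposition~\ref{collect} replaces (a)--(c) by one averaging identity, and only needs to know that a single piece can cross a single edge.
Stage (d) disappears, since the node under consideration is the one that collects the mass and is therefore up to date.
The invariance of $I$, which \cite{RH} uses implicitly, is the first paragraph of the proof of Proposition~\ref{main}.

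The analysis of randomized mass summation in \cite{RHsum} also has a meeting estimate over time windows and a separate spreading stage.
The later analyses in \cite{RHJ,CPU} concern a modified splitting protocol in which each node retains a piece.
They again rely on the bound (a), and also bring in the total initial error of the values.

Finite Markov chains with an invariant target set are an established tool for quantized gossip; see \cite[Theorem~3.2]{CFFZ}, which is a variation on \cite{KBS}.
There the chain records the quantized values, and one must prove that their spread can be reduced repeatedly.
Our chain contains no values, so reachability is just strong connectivity.
The maximizer argument itself is the textbook proof of the maximum principle for harmonic functions \cite{DS,LP}.

\begin{remark}
Stages (a)--(c) yield, as a by-product, an explicit tail bound for the first meeting time, which our argument does not provide.
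The theorem of \cite{RH} asserts no bound on $k_0$, so Proposition~\ref{main} contains it in full.
\end{remark}

\section{CONCLUSIONS}\label{conclusions}

We have reproved that mass splitting reaches quantized average consensus with probability one on static strongly connected digraphs, for all fixed transmission probabilities that are positive on edges and self-edges.
Each node eventually holds the whole mass, and afterwards rounding and averaging keep its state between $\lfloor q\rfloor$ and $\lceil q\rceil$.
The proof uses the fact that a node can give away all its pieces, so it does not apply as it stands to the non-oscillating protocol of \cite{RHJ}.
An equally short treatment of that protocol would be of interest.

\begin{thebibliography}{10}

\bibitem{KBS}
A.~Kashyap, T.~Ba\c{s}ar, and R.~Srikant, ``Quantized consensus,'' \emph{Automatica}, vol.~43, no.~7, pp.~1192--1203, 2007.

\bibitem{CI}
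K.~Cai and H.~Ishii, ``Quantized consensus and averaging on gossip digraphs,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, no.~9, pp.~2087--2100, 2011.

\bibitem{CFFZ}
R.~Carli, F.~Fagnani, P.~Frasca, and S.~Zampieri, ``Gossip consensus algorithms via quantized communication,'' arXiv:0907.0748, 2009.

\bibitem{RHsum}
A.~I. Rikos and C.~N. Hadjicostis, ``Event-triggered quantized average consensus via mass summation,'' arXiv:2003.14183, 2020.

\bibitem{RH}
A.~I. Rikos and C.~N. Hadjicostis, ``Distributed average consensus under quantized communication via event-triggered mass splitting,'' arXiv:1907.10671, 2019.

\bibitem{RHJ}
A.~I. Rikos, C.~N. Hadjicostis, and K.~H. Johansson, ``Fast quantized average consensus over static and dynamic directed graphs,'' arXiv:2103.05172, 2021.

\bibitem{CPU}
A.~I. Rikos, A.~Grammenos, E.~Kalyvianaki, C.~N. Hadjicostis, T.~Charalambous, and K.~H. Johansson, ``Optimal CPU scheduling in data centers via a finite-time distributed quantized coordination mechanism,'' arXiv:2104.03126, 2021.

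\bibitem{Wu}
R.~Wu, X.~Du, M.~Doostmohammadian, K.~H. Johansson, and A.~I. Rikos, ``Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks: Extended version,'' arXiv:2604.16906, 2026.

\bibitem{DS}
P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.

\bibitem{LP}
D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. American Mathematical Society, 2017.

\end{thebibliography}

\end{document}
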